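\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rnp}{\mathbb{R}^n_+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oG}{\overline{\Gamma}}
\renewcommand{\phi}{\varphi}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{A short proof of the small gain theorem for\\
ISS Lyapunov functions of large scale systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
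\maketitle

\begin{abstract}
For a network of $n$ input-to-state stable (ISS) systems, Dashkovskiy,
R\"uffer and Wirth obtain an ISS Lyapunov function by rescaling those of the
subsystems along an $\Omega$-path. This is an increasing path, unbounded in
every component, on which the gain operator $T$ lies strictly below the
identity. They show that such a path exists if $T$ is linear with spectral
radius less than one, or if $T$ satisfies the small gain condition and is
irreducible with unbounded gains, of maximum type, or bounded. We give a short
self-contained proof of all four cases. In the irreducible case the path
interpolates a single two-sided orbit of $s\mapsto\min\{s,(s+T(s))/2\}$. The
proof uses no fixed point theorem, no robustness margin, and no strict
monotonicity. For vector fields that are continuous in the state and external
gains that are compatible with the path, we then derive the Lyapunov estimate
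from one difference quotient, and correct the input threshold printed in the
original statement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Lyapunov function for a large network is usually much harder to find than
Lyapunov functions for its components. Small gain theorems say when the latter
can be assembled into the former. For two systems that are input-to-state
stable (ISS) in the sense of \cite{Son89}, a small gain theorem was proved in
terms of trajectories in \cite{JTP94} and in terms of Lyapunov functions in
\cite{JMW96}. The trajectory result was extended to finite networks in
\cite{DRW07}. The Lyapunov result for networks is due to Dashkovskiy, R\"uffer
and Wirth \cite{DRW}, and it is the subject of this paper.

In \cite{DRW} the gains of the network are collected in a monotone operator
$T=\Gamma_\mu$ on $\Rnp$. The small gain condition asks that $T(s)\ngeq s$ for
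$s\neq0$, so that at every nonzero point \emph{some} component decreases. The
Lyapunov construction needs an increasing path $\sigma$ from the origin to
infinity, called an $\Omega$-path, on which \emph{every} component decreases.
For two subsystems one takes a curve between the graphs of $\gamma_{21}$ and
$\gamma_{12}^{-1}$. For general $n$, passing from ``some'' to ``every'' is the
main difficulty.

The proof in \cite{DRW} for irreducible gain matrices has several stages. The
operator is first enlarged to $T\circ D$, with a diagonal map $D>\id$, in such
a way that the small gain condition survives. The
Knaster--Kuratowski--Mazurkiewicz (KKM) theorem provides points of decay of any
size, and these lead to an unbounded backward invariant set. For these steps
\cite{DRW} refers to \cite{DRW07,Ruf10}. A backward orbit in that set is then
made strictly increasing by a sequence of factorizations of $D$, and is joined
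to a second path that leads to the origin.

Other routes have been found since. For gains aggregated by maximization there
are explicit formulas, see \cite{KJ11}. Kawan and Zamani \cite{KZ21} replace
the KKM theorem by iteration of $s\mapsto\max\{s,T(s)\}$, and obtain paths
under additional stability and regularity hypotheses. The closest later work
known to us is that of Kawan \cite{Kaw25}, which treats infinite networks and
characterizes the existence of paths of strict decay for finite ones. It starts
from a bounded invertibility property of an enlarged operator. The maximal
fixed points of the maps $s\mapsto\max\{r\one,T(s)\}$ are joined by interpolated
trajectories, and the resulting path is made strictly increasing and locally
bi-Lipschitz in a separate step.

Our proof uses one map, with no parameter and no margin:
\[
 H(s)=\min\bigl\{s,\tfrac12(s+T(s))\bigr\}.
\]
It lowers each component that has slack by half of that slack and leaves the
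others alone. The small gain condition says precisely that $H$ has no nonzero
fixed point. Moreover, \emph{a component that has moved once keeps moving}, and
from then on it satisfies the strict decay inequality. Hence an orbit that
comes down from infinity in all components is already strictly monotone and
consists of points of strict decay. In the irreducible case such an orbit is
obtained as a limit of orbits that start on the diagonal.

This gives all four cases of the path theorem \cite[Theorem~5.2]{DRW}: linear
operators of spectral radius less than one and, under the small gain condition,
irreducible operators with unbounded gains, operators of maximum type, and
bounded operators. We also reprove the Lyapunov theorem
\cite[Theorem~5.3]{DRW}, without the calculus of generalized gradients. Two
points in its statement need attention. Continuity of the vector field in the
state is used tacitly in \cite{DRW}, and we assume it explicitly. Also, the
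input threshold printed there does not match the printed condition on the
external gains. We prove both consistent versions, and
Remark~\ref{rem:statement} shows that neither adjustment can be avoided.

Several ingredients are borrowed. The formula for the Lyapunov function and the
linear interpolation of orbits come from \cite{JMW96,DRW}. A single trajectory
also serves as the path in the construction of max-separable Lyapunov functions
on compact sets in \cite{DIRR15}. Shifting orbits in time and passing to a
diagonal limit is the device behind the connecting orbit theorem of Dancer and
Hess \cite{DH91}. Averaging a map with the identity goes back to
Krasnosel'ski\u{\i} \cite{Kra55}, and $H$ is a damped order dual of the map used
in \cite{KZ21}. What we believe to be new is the use of $H$, through
Lemma~\ref{lem:move}, to obtain the points of decay, the strictness and the
path from one orbit.

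Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:sgc} recalls
the small gain condition. Section~\ref{sec:lyap} states the two theorems and
proves the one on Lyapunov functions. The path is constructed in
Section~\ref{sec:path}, which is independent of that proof.
Section~\ref{sec:remarks} comments on the construction, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and conventions}

Inequalities, maxima and minima of vectors are taken componentwise. In
particular, $s<t$ means $s_i<t_i$ for all $i$. On $\Rnp$ we write
$|s|=\max_i s_i$ and $\one=(1,\dots,1)^T$. The Euclidean norm of states and
inputs is $\|\cdot\|$. A map $T$ is \emph{monotone} if $s\le t$ implies
$T(s)\le T(t)$.

The class $\K$ consists of the continuous, strictly increasing functions
$\R_+\to\R_+$ that vanish at $0$, and $\Kinf$ of its unbounded members. A
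function $\alpha:\R_+\to\R_+$ is \emph{positive definite} if it is continuous
and vanishes exactly at $0$.

\subsection{Problem statement}

The network consists of the subsystems
\begin{equation}
 \Sigma_i:\quad \dot x_i=f_i(x_1,\dots,x_n,u),\qquad
 x_i\in\R^{N_i},\ u\in\R^M,\quad i=1,\dots,n.
 \label{eq:network}
\end{equation}
We abbreviate it as $\dot x=f(x,u)$ with $x\in\R^N$, and assume that
$f(\cdot,u)$ is continuous for each $u$. Given Lyapunov functions for the
$\Sigma_i$, the task is to find one for the network.

\subsection{Stability}

A \emph{Lyapunov function candidate} is a continuous function $V$ that is
locally Lipschitz away from the origin and satisfies
$\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ for some $\psi_1,\psi_2\in\Kinf$. It is
an \emph{ISS Lyapunov function} for $\dot x=f(x,u)$ if there are $\gamma\in\K$
and a positive definite $\alpha$ such that, wherever $V$ is differentiable,
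\[
 V(x)\ge\gamma(\|u\|)\quad\Longrightarrow\quad
 \nabla V(x)f(x,u)\le-\alpha(\|x\|).
\]
For the relation of this notion to ISS see \cite[Section~2.3]{DRW}. We shall
not need that relation.

\subsection{Monotone aggregation}

By an \emph{aggregation function} we mean a continuous monotone function
$\mu:\R^m_+\to\R_+$ with $\mu(s)\to\infty$ as $|s|\to\infty$. The monotone
aggregation functions of \cite{DRW} have these properties. The further
requirements made there (positivity, strict increase, and compatibility with
the gain matrix) play no role below.

Let $\gamma_{ij},\gamma_{iu}\in\K\cup\{0\}$, and let $\mu_1,\dots,\mu_n$ be
aggregation functions of $n+1$ variables. Define $\oG_\mu:\Rnp\times\R_+\to\Rnp$
by
\[
 \oG_{\mu,i}(s,r)=\mu_i\bigl(\gamma_{i1}(s_1),\dots,\gamma_{in}(s_n),
 \gamma_{iu}(r)\bigr).
\]
Candidates $V_i:\R^{N_i}\to\R_+$ are \emph{ISS Lyapunov functions for the
subsystems}, with these gains, if there are positive definite $\alpha_i$ such
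that for all $x,u$ with $V_i$ differentiable at $x_i$,
\begin{equation}
 V_i(x_i)\ge\oG_{\mu,i}\bigl(V_1(x_1),\dots,V_n(x_n),\|u\|\bigr)
 \ \Longrightarrow\
 \nabla V_i(x_i)f_i(x,u)\le-\alpha_i(\|x_i\|).
 \label{eq:sub}
\end{equation}

\section{Monotone operators and the small gain condition}
\label{sec:sgc}

A \emph{gain matrix} $\Gamma=(\gamma_{ij})\in(\K\cup\{0\})^{n\times n}$ and
aggregation functions $\mu_1,\dots,\mu_n$ of $n$ variables define the
\emph{gain operator}
\[
 \Gamma_\mu:\Rnp\to\Rnp,\qquad
 \Gamma_{\mu,i}(s)=\mu_i\bigl(\gamma_{i1}(s_1),\dots,\gamma_{in}(s_n)\bigr).
\]
It is continuous and monotone. For the network \eqref{eq:network} we take
$\Gamma_\mu=\oG_\mu(\cdot,0)$. We allow nonzero diagonal entries in $\Gamma$.
The matrix is \emph{irreducible} if its graph is strongly connected.
Equivalently, for every nonempty proper subset $J\subset\{1,\dots,n\}$ there are
$j\in J$ and $i\notin J$ with $\gamma_{ij}\ne0$.

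A map $T:\Rnp\to\Rnp$ satisfies the \emph{small gain condition} if
\begin{equation}
 T(s)\ngeq s\qquad\text{for all } s\in\Rnp\setminus\{0\}.
 \tag{SGC}\label{eq:sgc}
\end{equation}

\section{Lyapunov functions}
\label{sec:lyap}

The following notion is \cite[Definition~5.1]{DRW}.

\begin{definition}
\label{def:path}
An \emph{$\Omega$-path} for $T:\Rnp\to\Rnp$ is a map $\sigma\in\Kinf^n$ such
that
\begin{enumerate}
\item each $\sigma_i^{-1}$ is locally Lipschitz on $(0,\infty)$;
\item for each compact $K\subset(0,\infty)$ there are $0<c<C$ with
 $c\le(\sigma_i^{-1})'\le C$ on $K$, for all $i$ and wherever the derivative
 exists;
\item $T(\sigma(r))<\sigma(r)$ for all $r>0$.
\end{enumerate}
\end{definition}

The first theorem contains \cite[Theorem~5.2]{DRW}.

\begin{theorem}
\label{thm:path}
A gain operator $\Gamma_\mu$ has an $\Omega$-path in each of the following
cases:
\begin{enumerate}
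\item $\Gamma_\mu$ is linear with spectral radius less than one;
\item $\Gamma\in(\Kinf\cup\{0\})^{n\times n}$ is irreducible and $\Gamma_\mu$
 satisfies \eqref{eq:sgc};
\item $\mu_i=\max$ for all $i$ and $\Gamma_\mu$ satisfies \eqref{eq:sgc};
\item $\Gamma_\mu$ is bounded, as happens when all gains are bounded, and
 satisfies \eqref{eq:sgc}.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:path}. We first show how a path yields a
Lyapunov function, which is \cite[Theorem~5.3]{DRW}.

\begin{theorem}
\label{thm:lyap}
Consider the network \eqref{eq:network}, with $f$ continuous in $x$, and
candidates $V_i$ satisfying \eqref{eq:sub}. Let $\sigma$ be an $\Omega$-path for
$\Gamma_\mu$. Then
\[
 V(x)=\max_{i=1,\dots,n}\sigma_i^{-1}(V_i(x_i))
\]
is a Lyapunov function candidate, and there is a positive definite $\alpha$
such that, wherever $V$ is differentiable,
\begin{equation}
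 \oG_\mu\bigl(\sigma(V(x)),\|u\|\bigr)<\sigma(V(x))
 \quad\Longrightarrow\quad \nabla V(x)f(x,u)\le-\alpha(\|x\|).
 \label{eq:decay}
\end{equation}
In particular, $V$ is an ISS Lyapunov function for the network if some
$\phi\in\Kinf$ satisfies one of the following conditions.
\begin{itemize}
\item[\rm(a)] $\oG_\mu(\sigma(r),\phi(r))<\sigma(r)$ for all $r>0$. The decay
 estimate then holds whenever $V(x)\ge\phi^{-1}(\|u\|)$.
\item[\rm(b)] $\mu_i\bigl(\gamma_{i1}(\sigma_1(r)),\dots,
 \gamma_{in}(\sigma_n(r)),\phi(r)\bigr)<\sigma_i(r)$ for all $i$ and all $r>0$.
 The decay estimate then holds whenever
 $V(x)\ge\max_i\phi^{-1}(\gamma_{iu}(\|u\|))$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $V$ is continuous, and it inherits bounds by $\Kinf$ functions
from the $V_i$ because $\|x\|/\sqrt n\le\max_i\|x_i\|\le\|x\|$. Call $i$
\emph{active} at $x$ if $V_i(x_i)=\sigma_i(V(x))$. Near a point $x\ne0$ only the
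indices active at $x$ contribute to the maximum, and these have $x_i\neq0$. So
$V$ is locally Lipschitz away from $0$. At the minimum $x=0$ the gradient
vanishes if it exists, and the decay estimate is trivial. For $x\ne0$, the
thresholds in (a) and (b) imply the premise of \eqref{eq:decay} by
monotonicity. It remains to prove \eqref{eq:decay} for $x\ne0$.

Let $V$ be differentiable at $x\ne0$ and let the premise hold. Put $r=V(x)$ and
$v=f(x,u)$, and choose one active index $i$. Since $V_j(x_j)\le\sigma_j(r)$ for
all $j$,
\[
 V_i(x_i)=\sigma_i(r)>\oG_{\mu,i}(\sigma(r),\|u\|)
 \ge\oG_{\mu,i}\bigl(V_1(x_1),\dots,V_n(x_n),\|u\|\bigr).
\]
The strict inequality between the outer terms persists when $x_i$ is replaced
by a nearby point $y$. Put $a=\frac12\alpha_i(\|x_i\|)>0$. The functions
$f_i(\cdot,u)$ and $\alpha_i$ are continuous and $\nabla V_i$ is bounded near
$x_i$. Hence \eqref{eq:sub} and Rademacher's theorem give
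$\nabla V_i(y)v_i\le-a$ for almost all $y$ near $x_i$.

Fix a small $h>0$. By Fubini's theorem, for almost all $y$ near $x_i$ this
bound holds at almost every point of the segment from $y$ to $y-hv_i$.
Integration gives $V_i(y-hv_i)\ge V_i(y)+ah$, and by continuity the same is true
for $y=x_i$. Let $c$ be the constant of Definition~\ref{def:path}(ii) for a
compact set containing $[\sigma_i(r),2\sigma_i(r)]$. For small $h$,
\[
 V(x-hv)\ge\sigma_i^{-1}\bigl(V_i(x_i-hv_i)\bigr)
 \ge\sigma_i^{-1}\bigl(\sigma_i(r)+ah\bigr)\ge V(x)+cah .
\]
Letting $h\downarrow0$ we obtain $\nabla V(x)v\le-ca$.

Finally, let $x$ range over a shell $2^k\le\|x\|\le2^{k+1}$, $k\in\Z$. Then $r$
stays in a compact subset of $(0,\infty)$. For active $i$ so do
$V_i(x_i)=\sigma_i(r)$ and therefore $\|x_i\|$. Thus we may take $ca\ge a_k>0$,
with $a_k$ independent of $x$, $u$ and $i$. Let $\alpha(0)=0$ and
$\alpha(2^k)=\min\{a_{k-1},a_k,2^k\}$, and interpolate linearly. This $\alpha$
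is positive definite and satisfies \eqref{eq:decay}.
\end{proof}

The premise of \eqref{eq:decay} is an open condition on $x$. Passing to limits
of gradients and to convex combinations therefore gives the same estimate for
all Clarke generalized gradients of $V$, the form obtained in \cite{DRW}.

\begin{remark}
\label{rem:statement}
The statement of \cite[Theorem~5.3]{DRW} combines the hypothesis of (a) with
the threshold of (b), while its proof uses the hypothesis of (b). The mixed
version is false. Take $n=1$, $\dot x=-x+u/8$, $V_1=|x|$, $\mu_1=\max$,
$\gamma_{11}=0$, $\gamma_{1u}(r)=r/4$, $\sigma=\id$ and $\phi(r)=3r$. Then
\eqref{eq:sub} and the hypothesis of (a) hold. The threshold of (b) is met at
$x=1$, $u=12$, where $\nabla Vf=1/2>0$.

Continuity of $f$ enters \cite{DRW} when the gradient inequality is extended to
generalized gradients, and it cannot simply be dropped. Take $n=1$, zero gains,
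$\sigma(r)=\max\{r,2r-1\}$ and $V_1(x)=\sigma(|x|)$, and let $f(x)=-x$ except
that $f(1)=1$. Then \eqref{eq:sub} holds, but $V(x)=|x|$ has $\nabla V(1)f(1)=1$.
\end{remark}

\section{Path construction}
\label{sec:path}

We first record which sequences can be interpolated to give an $\Omega$-path.

\begin{lemma}
\label{lem:interp}
Let $T:\Rnp\to\Rnp$ be monotone, and let $(s^k)_{k\in\Z}$ be a sequence in
$\Rnp$ with
\begin{equation}
 T(s^{k+1})<s^k<s^{k+1}\qquad\text{for all }k\in\Z.
 \label{eq:chain}
\end{equation}
If $s^k\to0$ as $k\to-\infty$, and $s^k_i\to\infty$ as $k\to\infty$ for every
$i$, then $T$ has an $\Omega$-path.
\end{lemma}

\begin{proof}
Put $\sigma(0)=0$ and $\sigma(2^k)=s^k$, and interpolate linearly. Then
$\sigma\in\Kinf^n$. On a compact subinterval of $(0,\infty)$ each
$\sigma_i^{-1}$ consists of finitely many linear pieces of positive slope. This
gives (i) and (ii) of Definition~\ref{def:path}. For $r\in[2^k,2^{k+1}]$ we have
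$T(\sigma(r))\le T(s^{k+1})<s^k\le\sigma(r)$.
\end{proof}

\subsection{The descent map}
\label{sec:descent}

In this subsection $T:\Rnp\to\Rnp$ is any continuous monotone map satisfying
\eqref{eq:sgc}, and
\[
 H(s)=\min\bigl\{s,\tfrac12(s+T(s))\bigr\}.
\]
The map $H$ is continuous, and
\begin{equation}
 \tfrac12 s\le H(s)\le s,\qquad\qquad
 H_i(s)<s_i\iff T_i(s)<s_i .
 \label{eq:H}
\end{equation}
By \eqref{eq:sgc}, the only fixed point of $H$ is $0$. For each $s$ the iterates
$H^l(s)$ are nonincreasing and so converge to a fixed point. Hence
\begin{equation}
 H^l(s)\to0\qquad\text{as }l\to\infty.
 \label{eq:zero}
\end{equation}

An \emph{orbit} is a family $(s^k)$, indexed by consecutive integers, with
$s^k=H(s^{k+1})$. Note that $H$ lowers the index, so that $s^k\le s^{k+1}$.

\begin{lemma}
\label{lem:move}
If an orbit satisfies $s^k_i<s^{k+1}_i$ for some $i$ and $k$, then
\[
 T_i(s^{l+1})<s^l_i<s^{l+1}_i\qquad\text{for all indices } l\le k .
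\]
\end{lemma}

\begin{proof}
Since $s^k_i<s^{k+1}_i$, the number $s^k_i$ is the midpoint of $T_i(s^{k+1})$
and $s^{k+1}_i$. This is the claim for $l=k$. By monotonicity
$T_i(s^k)\le T_i(s^{k+1})<s^k_i$, so $s^{k-1}_i<s^k_i$ by \eqref{eq:H}. The
claim follows by downward induction.
\end{proof}

\begin{proposition}
\label{prop:orbit}
There is an orbit $(s^k)_{k\in\Z}$ with $|s^k|\to\infty$ as $k\to\infty$ and
$T(s^k)\le s^k$ for all $k\ge0$.
\end{proposition}

\begin{proof}
For $m\ge1$, iterate $H$ from $2^m\one$ until the norm is at most $1$ for the
first time. By \eqref{eq:zero} this takes a finite number $l_m$ of steps. Number
these points backwards:
\[
 s^{m,k}=H^{l_m-k}(2^m\one),\qquad 0\le k\le l_m .
\]
A step at most halves each component, so
\[
 l_m\ge m,\qquad |s^{m,0}|>\tfrac12,\qquad |s^{m,k}|\le2^k .
\]
For $k<m$, every component of $s^{m,k}$ is less than its initial value $2^m$,
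and so has moved at some step. Lemma~\ref{lem:move} gives
$T(s^{m,k})\le T(s^{m,k+1})<s^{m,k}$.

By a diagonal argument there is a subsequence of the $m$ along which
$s^{m,k}\to s^k$ for every $k\ge0$. By continuity, $s^k=H(s^{k+1})$,
$T(s^k)\le s^k$ and $|s^0|\ge\frac12$. The sequence $(s^k)$ is nondecreasing. If
it were bounded, its limit would be a nonzero fixed point of $H$. Hence
$|s^k|\to\infty$. Setting $s^{-k}=H^k(s^0)$ for $k\ge1$ completes the orbit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

Write $T=\Gamma_\mu$.

\medskip\noindent
\emph{(i) The linear case.} The matrix $A$ of $T$ is nonnegative. The vector
$v=\sum_{k\ge0}A^k\one$ satisfies $v\ge\one$ and $Av=v-\one<v$. Take
$\sigma(r)=rv$.

\medskip\noindent
\emph{(ii) The irreducible case.} Take the orbit of
Proposition~\ref{prop:orbit}, and let $J$ be the set of indices $j$ with
$s^k_j\to\infty$ as $k\to\infty$. The orbit is nondecreasing and unbounded, so
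$J\neq\emptyset$. If $j\in J$ and $\gamma_{ij}\ne0$, then
$\gamma_{ij}(s^k_j)\to\infty$, and therefore $s^k_i\ge T_i(s^k)\to\infty$. By
irreducibility $J=\{1,\dots,n\}$.

Thus for every $i$ there are arbitrarily large $k$ with $s^k_i<s^{k+1}_i$, and
Lemma~\ref{lem:move} gives \eqref{eq:chain}. In view of \eqref{eq:zero},
Lemma~\ref{lem:interp} applies.

\medskip\noindent
\emph{(iii) Maximization.} We reduce this case to (ii) by enlarging the gains.
Let $g=2\,\id+\sum_{i,j}\gamma_{ij}\in\Kinf$, write $g^{-l}$ for the $l$th
iterate of $g^{-1}$, and put $\eta=g^{-n}$. The matrix with entries
$\max\{\gamma_{ij},\eta\}\in\Kinf$ is irreducible. Its gain operator is
\[
 \widetilde T(s)=\max\{T(s),\eta(|s|)\one\}\ge T(s).
\]
An $\Omega$-path for $\widetilde T$ is also one for $T$, so it suffices to check
\eqref{eq:sgc} for $\widetilde T$.

Suppose that $\widetilde T(s)\ge s\ne0$. The sets
$I_l=\{i:s_i\ge g^{-l}(|s|)\}$, $l=0,\dots,n$, are nonempty and nested. Hence
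$I_l=I_{l+1}$ for some $l<n$. If $i\in I_l$, then $s_i>\eta(|s|)$, so there is a
$j$ with $s_i\le\gamma_{ij}(s_j)\le g(s_j)$. This $j$ lies in $I_{l+1}=I_l$.
Consequently the vector $s'\ne0$ that agrees with $s$ on $I_l$ and vanishes
elsewhere satisfies $T(s')\ge s'$, contrary to \eqref{eq:sgc}.

\medskip\noindent
\emph{(iv) The bounded case.} Choose $b\in\Rnp$ with $T(s)<b$ for all $s$. For
$k\ge0$ put $s^k=2^kb$ and $s^{-k}=H^k(b)$. Then \eqref{eq:chain} holds for
$k\ge0$ by the choice of $b$. It holds for $k<0$ by Lemma~\ref{lem:move},
because $H(b)<b$. In view of \eqref{eq:zero}, Lemma~\ref{lem:interp} applies.
\qed

\section{Remarks on the construction}
\label{sec:remarks}

\begin{remark}[Bounded ranges]
Only the unbounded end of the path requires a subsequence. Let $T$ be as in
Section~\ref{sec:descent}, let $R>0$, and let $w$ be the first iterate of
$R\one$ under $H$ with $w<R\one$. Then $|w|\ge R/2$. By Lemma~\ref{lem:move} and
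the estimate in Lemma~\ref{lem:interp}, the polygon through
$w,H(w),H^2(w),\dots$ decreases strictly to $0$ and lies in $\{s:T(s)<s\}$.
Since $R$ is arbitrary, this set meets every sphere about the origin. That is
the statement which \cite[Proposition~8.10]{DRW} draws from the KKM theorem.

Such points are computed in \cite{RW11,GW12} by homotopy and simplicial
algorithms, and \cite[Example~3]{RW11} shows that iterating $T$ itself need not
produce one. Iterating $H$ does so after finitely many steps. We claim no bound
on their number.
\end{remark}

\begin{remark}[Margins]
The paths of strict decay in \cite{KZ21,Kaw25} satisfy the stronger inequality
$(\id+\rho)\circ T(\sigma(r))\le\sigma(r)$ for some $\rho\in\Kinf$, applied
componentwise. Such a margin need not exist under the hypotheses of
Theorem~\ref{thm:path}. For example, $T(s)=(s_2^2/(1+s_2),\,s_1)^T$ falls under
case (ii). But for any $\rho\in\Kinf$, the inequality
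$(\id+\rho)\circ T(s)\le s$ gives $s_1+\rho(s_1)\le s_2\le s_1+1$, which fails
for large $s_1$. In our proof strictness comes from Lemma~\ref{lem:move}, so no
margin has to be assumed or constructed.
\end{remark}

\section{Conclusions}
\label{sec:concl}

The four cases of the $\Omega$-path theorem of \cite{DRW} have been proved from
monotonicity, continuity and the Bolzano--Weierstrass theorem. The central case,
that of an irreducible matrix of unbounded gains under the small gain
condition, needs only Lemma~\ref{lem:move}, one diagonal limit and linear
interpolation. For a vector field continuous in the state, and external gains
satisfying (a) or (b) of Theorem~\ref{thm:lyap}, the ISS estimate for the
network then follows from a difference quotient for one active subsystem. The
argument uses finite dimensionality, and we make no claim about infinite
networks.

\end{document}
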